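\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}

\title{\Large\bf Complexity analysis for the difference of Moreau envelopes with two strategic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how many proximal evaluations are needed to find an $\eps$-stationary point of the smoothed difference-of-convex function $g_{\lambda,D_1}-f_{\mu,D_2}$ of Tang and Zhang, when its initial gap is at most $\Delta$. Let $a_1\le a_2\le\cdots$ be the eigenvalues of $\lambda D_1^{-1}$, let $c$ be the least eigenvalue of $\lambda D_1^{-1}+\mu D_2^{-1}$, and put $k=\#\{j:j^2a_j\le c\}$ and $N=\Delta/(c\eps^2)$. It is shown that every randomized algorithm needs $\Omega(kN)$ evaluations for $g$ and $\Omega(N)$ for $f$, provided that $N\ge C_0$ and the sum of the two matrices has at least $k+C_0N\log(kN)$ eigenvalues in $[c,2c]$, where $C_0$ is an absolute constant. A deterministic algorithm, valid for all matrices, attains the second bound up to a constant and the first up to a factor $O(1+\log^2(c/a_1))$. This factor is replaced by a constant when the $a_j$ grow at most polynomially.
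\end{abstract}

\section{Introduction}
The starting point of this paper is the difference-of-convex (DC) problem
\begin{equation}\label{dc}
\inf_{x\in\R^n}\Phi(x)=g(x)-f(x),
\end{equation}
with $g$ and $f$ convex and possibly nonsmooth. Its classical solver is the DC algorithm. Worst-case examples for that particular method are given by Abbaszadehpeivasti et al.\ \cite{AKZ} and by Gratton and Toint \cite{GT}.

Another approach, studied by Hiriart-Urruty \cite{HU}, replaces each component by its Moreau envelope. Themelis et al.\ \cite{THP} and Sun and Sun \cite{SS} applied gradient descent to the resulting smooth function, and Moudafi \cite{Mou} allowed two different parameters. Tang and Zhang \cite{TZ} also gave each component its own positive definite \emph{strategic matrix}, which leads to
\begin{equation}\label{env}
F=\Phi_{\lambda,\mu}=g_{\lambda,D_1}-f_{\mu,D_2},\qquad g_{\lambda,D}(x)=\min_w\Big\{g(w)+\frac1{2\lambda}\|w-x\|_D^2\Big\}.
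\end{equation}
They proposed a gradient method and an inertial method for $F$. Suppose that the eigenvalues of $D_1,D_2$ lie in $[1/m,m]$ and that $F(x_0)-\inf F\le\Delta$. The proof of \cite[Theorem 3.7]{TZ} then yields a point with $\|\nabla F\|\le\eps$ after
\begin{equation}\label{eta}
O(\eta\Delta/\eps^2),\qquad \eta=(1/\lambda+1/\mu)(m+m^3),
\end{equation}
evaluations of each proximal operator. We ask how far any algorithm can improve \eqref{eta}.

Write $A=\lambda D_1^{-1}$ and $B=\mu D_2^{-1}$. Let $a_1\le\dots\le a_n$ be the eigenvalues of $A$, and let $b_1$ be the least eigenvalue of $B$. The curvature of $F$ lies between $-1/b_1$ and $1/a_1$. Hence the accelerated methods of Carmon et al.\ \cite{CDHS1} and, without logarithmic factors, Lan et al.\ \cite{LOZ} replace $\eta$ by $1/\sqrt{a_1(a_1+b_1)}$. When only these two scalar bounds are known, this is optimal for randomized algorithms if $b_1=a_1$ (Carmon et al.\ \cite{CDHS2}) and for linear-span algorithms if $b_1\ge a_1$ (Zhou and Gu \cite{ZG}).

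For two given matrices the answer is different. It depends on their relative position and on the whole lower part of the spectrum of $A$. Put
\begin{equation}\label{par}
c=\lambda_{\min}(A+B),\quad N=\frac{\Delta}{c\eps^2},\quad k=\#\{j:j^2a_j\le c\},\quad \hat k=\sum_{j=1}^k\Big(1+\log\frac{c}{j^2a_j}\Big)^2 .
\end{equation}
An evaluation returns the proximal point and the value of the envelope, and only evaluations are counted. We prove the following.
\begin{itemize}
\item For all $A$ and $B$, a deterministic algorithm uses $O(\hat k(N+1))$ evaluations for $g$ and $O(N+1)$ for $f$ (Theorem \ref{upper}).
\item If $N\ge C_0$ and $A+B$ has at least $k+C_0N\log(kN)$ eigenvalues in $[c,2c]$, then every randomized algorithm needs $\Omega(kN)$ evaluations for $g$ and $\Omega(N)$ for $f$. Each bound holds even if the other component is a known quadratic and $\Phi$ is coercive (Theorem \ref{lower}).
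\end{itemize}
One always has $k\le\hat k\le k(1+\log(c/a_1))^2$, and $\hat k=O(k)$ for polynomially growing spectra. If any pair $(A,B)$ is repeated along sufficiently many diagonal blocks and $N\ge C_0$, the optimal number of evaluations for $g$ is
\begin{equation}\label{block}
\Theta\left(\frac{\Delta}{\eps^2\sqrt{\lambda_{\min}(A)\,\lambda_{\min}(A+B)}}\right).
\end{equation}

Lower bounds of product form are usually obtained by inserting a convex chain, with new variables, into each link of a nonconvex chain; see Li et al.\ \cite{LTZJ}. That is not possible here, since $A$ may have only $k$ small eigenvalues. Our construction uses the same $k$ variables in every link, and poses an independent convex problem in them each time. The upper bound combines acceleration with a center-of-gravity method, so that a few small eigenvalues of $A$ cost an additive term in each convex subproblem. For quadratic functions the conjugate gradient method is known to behave in this way \cite{AL}.

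Section 2 fixes the model and recalls the tools. Section 3 gives some properties of the two envelopes, the algorithm and the lower bound. Section 4 compares three choices of strategic matrices.

\section{Some definitions and lemmas}
We write $\|x\|_P^2=\langle Px,x\rangle$, $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$. The maximum or minimum of a symmetric matrix and a multiple of $I$ is taken eigenvalue by eigenvalue. The letter $C$ denotes absolute constants. We abbreviate $g_A=g_{\lambda,D_1}$ and $f_B=f_{\mu,D_2}$.

\begin{definition}
For symmetric matrices $P\preceq Q$, the class $\cC[P,Q]$ consists of the differentiable functions $h$ such that $h(x)-\frac12\langle Px,x\rangle$ and $\frac12\langle Qx,x\rangle-h(x)$ are convex.
\end{definition}

\begin{definition}
A \emph{$g$-call} at $x$ returns $g_A(x)$ and $prox^{D_1}_{\lambda g}(x)=x-A\nabla g_A(x)$. An \emph{$f$-call} is defined in the same way with $f_B$. An algorithm knows $A,B,\Delta,\eps$ and $x_0$. It chooses its calls and its output as arbitrary measurable functions of the previous answers and, if it is randomized, of a random seed. A point $x$ is \emph{$\eps$-stationary} if $\|\nabla F(x)\|\le\eps$.
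\end{definition}

\begin{lemma}[Moreau \cite{Mor}; see also \cite{RW}]\label{moreau}
A function $G$ equals $g_A$ for some proper lower semicontinuous convex $g$ if and only if $G\in\cC[0,A^{-1}]$. In that case $\|\nabla G(x)-\nabla G(x')\|_A\le\|x-x'\|_{A^{-1}}$ and
\begin{equation}\label{inv}
g(w)=\sup_x\{G(x)-\tfrac12\|x-w\|^2_{A^{-1}}\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{prob}
{\rm(i) (Gr\"unbaum's inequality, see \cite{LV})} Under a log-concave probability density, each closed half-space containing the barycenter has mass at least $1/e$.

{\rm(ii) (\v Sid\'ak \cite{Sid})} Under a centered Gaussian measure, the mass of a finite intersection of slabs $\{v:|\langle p,v\rangle|\le t\}$ is at least the product of their masses.

{\rm(iii) (see \cite{Ball})} If $u$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|v\|\le b$, then $\Pr(|\langle u,v\rangle|\ge1)\le2e^{-d/(2b^2)}$.
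\end{lemma}

For a finite list $z=(z_j)$ of real \emph{entries}, define the smoothed maximum
\[
S(z)=\max\Big\{\langle\alpha,z\rangle-\tfrac12\|\alpha\|^2:\ \alpha\ge0,\ \sum\nolimits_j\alpha_j=1\Big\}.
\]
The coordinates of the maximizer $\alpha=\nabla S(z)$ are called the \emph{weights} of the entries.

\begin{lemma}\label{smax}
The function $S$ is convex and nondecreasing, $\nabla S$ is $1$-Lipschitz, $S(z+t\mathbf 1)=S(z)+t$, and $\max z-\frac12\le S(z)\le\max z$. An entry of positive weight exceeds $\max z-1$. Entries smaller than $\max z-1$ can be deleted without changing $S$ near $z$.
\end{lemma}
\begin{proof}
The maximizer is the projection of $z$ onto the simplex. It has the form $\alpha_j=(z_j-\tau)_+$, and $\alpha_j\le1$ gives $\tau\ge\max z-1$. All assertions follow from this and the definition.
\end{proof}

\section{Main result}
\subsection{Some properties of two envelopes with different matrices}
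The notation \eqref{par} is used throughout. Since $c\ge a_1$ and $j^2a_j$ increases with $j$, we have $k\ge1$, and $j^2a_j\le c$ holds exactly for $j\le k$.

\medskip\noindent{\bf ASSUMPTION}

(H1) The functions $g$ and $f$ are proper, convex and lower semicontinuous.

(H2) The function $F=g_A-f_B$ satisfies $F(x_0)-\inf F\le\Delta$.

(H3) $N\ge C_0$, and $A+B$ has at least $k+C_0N\log(kN)$ eigenvalues in $[c,2c]$, counted with multiplicity. Here $C_0$ is a sufficiently large absolute constant.

\medskip\noindent{\bf Remark 1} (1) The gap in (H2) has to refer to $F$. For $g(x)=x^2$, $f(x)=x^2/2$, $D_1=D_2=1$, $\lambda=2$ and $\mu=1$, the function $\Phi$ is coercive but $F(x)=-x^2/20$. Thus the inequality $\inf\Phi_{\lambda,\mu}\ge\inf\Phi$ stated in \cite[Lemma 3.2(ii)]{TZ} can fail, and we do not use it.

(2) Condition (H3) is used only for lower bounds. Some condition on the dimension is necessary, because for $n=1$ the complexity is logarithmic in $1/\eps$ \cite{CBS}.

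\begin{lemma}\label{khat}
We have $k\le\hat k\le k(1+\log(c/a_1))^2$ and $\hat k\le13\sqrt{c/a_1}$. If $k<n$ and, for some $\alpha\ge0$,
\begin{equation}\label{poly}
a_{k+1}\le((k+1)/j)^\alpha a_j\qquad(1\le j\le k),
\end{equation}
then $\hat k\le C(1+\alpha)^2k$.
\end{lemma}
\begin{proof}
The first claim is immediate. For $T\ge1$ and $b>0$,
\[
\sum_{j\le T}(1+b\log(T/j))^2\le T\int_0^1(1+b\log(1/u))^2du=(1+2b+2b^2)T.
\]
The second claim follows with $T=\sqrt{c/a_1}$ and $b=2$. The third follows with $T=k+1$ and $b=2+\alpha$, since $c<(k+1)^2a_{k+1}$.
\end{proof}

The next lemma supplies the metric in which the algorithm works. It does not require $A$ and $B$ to commute.

\begin{lemma}\label{metric}
Let $W=\max\{(k+1)^2A,cI\}$ and $M=B^{-1}+W^{-1}$. Then

{\rm(i)} $\sqrt c\,\|z\|\le\|z\|_A+3\|z\|_{M^{-1}}$ for all $z$;

{\rm(ii)} the $j$-th largest eigenvalue of $M^{-1/2}A^{-1}M^{-1/2}$ is at most $\max\{(k+1)^2,c/a_j\}$.
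\end{lemma}
\begin{proof}
(i) Put $z_1=B^{-1}M^{-1}z$ and $z_2=W^{-1}M^{-1}z$. Then $z=z_1+z_2$ and $\|z_1\|_B^2+\|z_2\|_W^2=\|z\|_{M^{-1}}^2$. Since $A+B\succeq cI$, $W\succeq A$ and $W\succeq cI$,
\[
\sqrt c\,\|z_1\|\le\|z_1\|_A+\|z_1\|_B\le\|z\|_A+\|z_2\|_W+\|z_1\|_B,\qquad \sqrt c\,\|z_2\|\le\|z_2\|_W .
\]
Adding these inequalities proves (i).

(ii) The matrix has the same eigenvalues as $A^{-1/2}M^{-1}A^{-1/2}$, which is at most $A^{-1/2}WA^{-1/2}$.
\end{proof}

\begin{lemma}\label{proj}
Let $Q$ be positive definite, and let $\Pi_X$ be the orthogonal projection onto a subspace $X$ on which $\|z\|_Q^2\le b\|z\|^2$. Then $\Pi_X\preceq bQ^{-1}$.
\end{lemma}
\begin{proof}
We have $\|\Pi_Xw\|^2=\langle\Pi_Xw,w\rangle\le\|\Pi_Xw\|_Q\|w\|_{Q^{-1}}\le\sqrt b\,\|\Pi_Xw\|\,\|w\|_{Q^{-1}}$.
\end{proof}

\subsection{Algorithms and complexity analysis}
We first treat a convex function. As in linear coupling \cite{AO}, a large gradient is used to lower the value and a small one to locate the solution. For the second task we use the center-of-gravity method \cite{NY} with a Gaussian measure.

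\medskip\noindent{\bf Algorithm 1 \ Descent-or-Cut Method}

\noindent{\bf Initialization:} The data are $h\in\cC[I,\Lambda]$, a point $\bar x$, a decrement $\delta>0$ and an integer $K\ge1$. Put $E=K+\sum_j\log^+(\Lambda_j/K^2)$, where the $\Lambda_j$ are the eigenvalues of $\Lambda$. Let $\pi$ be the Gaussian measure with mean $\bar x$ and covariance $\frac{\delta}{2K}I$. Set $x=\bar x$ and $P=\R^n$.

\noindent{\bf Iterative Step:} Let $z$ be the barycenter of $\pi$ restricted to $P$. Put $w=x+(z-x)/K$ and $p=\nabla h(w)$. If
\begin{equation}\label{test}
h(w)-\tfrac12\|p\|^2_{\Lambda^{-1}}\le h(x)-\delta/K,
\end{equation}
replace $x$ by $w-\Lambda^{-1}p$ (a \emph{descent}). Otherwise replace $P$ by $P\cap\{v:\langle p,v-z\rangle\le0\}$ (a \emph{cut}).

\noindent{\bf Stopping Criterion:} Return $x$ as soon as $h(x)\le h(\bar x)-\delta$. Report failure as soon as the number of cuts exceeds $15E$.

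\begin{lemma}\label{descent}
Algorithm 1 evaluates $(h,\nabla h)$ at most $19E$ times. If it fails, then $h(\bar x)-\min h<3\delta$.
\end{lemma}
\begin{proof}
By Lemma \ref{prob}(i), $\pi(P)$ stays positive, so $z$ is defined. The left side of \eqref{test} is an upper bound for $h(w-\Lambda^{-1}p)$. Hence there are at most $K$ descents, and at most $2K+15E+2\le19E$ evaluations.

Suppose that $h(\bar x)-\min h\ge3\delta$. On the segment from $\bar x$ to the minimizer choose $x^\circ$ with $h(x^\circ)=h(\bar x)-3\delta$. Then $\langle\nabla h(x^\circ),\bar x-x^\circ\rangle\ge0$, so strong convexity gives $\|x^\circ-\bar x\|^2\le6\delta$. At a cut, \eqref{test} is false and $h(x)-h(x^\circ)>2\delta$. By convexity,
\begin{align*}
\langle p,z-x^\circ\rangle&=(K-1)\langle p,w-x\rangle+\langle p,w-x^\circ\rangle\\
&\ge K(h(w)-h(x))+h(x)-h(x^\circ)
>\tfrac K2\|p\|^2_{\Lambda^{-1}}+\delta\ge\sqrt{2K\delta}\,\|p\|_{\Lambda^{-1}}.
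\end{align*}
In particular $p\ne0$. With $\Sigma=\frac{\delta}{2K}\min\{I,K^2\Lambda^{-1}\}$, the last expression is at least $2\|p\|_\Sigma$.

After $q$ cuts, $P$ therefore contains $x^\circ+Z$, where $Z$ is the intersection of the $q$ slabs $\{v:|\langle p,v\rangle|\le2\|p\|_\Sigma\}$. By Lemma \ref{prob}(ii), $Z$ has mass at least $0.95^q$ under $\mathcal N(0,\Sigma)$. Since $\Sigma\preceq\frac{\delta}{2K}I$, the density of $\mathcal N(0,\frac\delta{2K}I)$ is everywhere at least $e^{-(E-K)/2}$ times that of $\mathcal N(0,\Sigma)$. Since $Z=-Z$, averaging the density of $\pi$ at $x^\circ\pm v$ gives $\pi(x^\circ+Z)\ge e^{-K\|x^\circ-\bar x\|^2/\delta}\pi(\bar x+Z)$. Together with Lemma \ref{prob}(i), these facts give
\[
(1-1/e)^q\ge\pi(P)\ge e^{-6K-(E-K)/2}\,0.95^q\ge e^{-6E}\,0.95^q .
\]
Thus $q\le6E/\log1.5<15E$, and the algorithm does not fail.
\end{proof}

The method for $F$ linearizes $f_B$ and applies Algorithm 1. To turn a small gap into a small gradient it uses the recursive regularization of Allen-Zhu \cite{AZ} and Lan et al.\ \cite{LOZ}.

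\medskip\noindent{\bf Algorithm 2 \ Two-Metric Method}

\noindent{\bf Initialization:} Take $M$ from Lemma \ref{metric}. Let $r\ge1$ be the least integer with $4^r\ge\max\{(k+1)^2,c/a_1\}$. For $0\le i\le r$ put
\[
\delta_i=10^{-4}\,16^{-i}c\eps^2,\qquad k_i=\#\{j:4^ij^2a_j\le c\},\qquad K_i=k_i+2+\lceil2^{-i}(k+1)\rceil .
\]
The functions $h_i$ below belong to $\cC[4^iM,4^iM+A^{-1}]$. A \emph{run on $h_i$} means Algorithm 1 applied to $4^{-i}h_i$ in the variable $M^{1/2}x$, with decrement $4^{-i}\delta_i$, $K=K_i$ and $\Lambda=I+4^{-i}M^{-1/2}A^{-1}M^{-1/2}$.

\noindent{\bf Iterative Step:} Given $x_t$, put $v_0=x_t$ and
\[
h_0(x)=g_A(x)-f_B(v_0)-\langle\nabla f_B(v_0),x-v_0\rangle+\tfrac12\|x-v_0\|_M^2 .
\]
Make one run on $h_0$ from $v_0$. If it returns a point, this point is $x_{t+1}$. If it fails, do the following for $i=1,\dots,r$. Put
\[
h_i(x)=h_{i-1}(x)+\tfrac32\,4^{i-1}\|x-v_{i-1}\|_M^2 .
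\]
Starting at $v_{i-1}$, make runs on $h_i$, each from the result of the preceding one, until a run fails. Let $v_i$ be the starting point of the failed run. Finally set $x_{t+1}=v_r-A\nabla F(v_r)$.

\noindent{\bf Stopping Criterion:} Output $v_r$ as soon as $\|\nabla F(v_r)\|\le\eps$.

\begin{theorem}\label{upper}
Under {\rm(H1)} and {\rm(H2)}, for all positive definite $A$ and $B$, Algorithm 2 outputs an $\eps$-stationary point after at most $C\hat k(N+1)$ $g$-calls and $C(N+1)$ $f$-calls.
\end{theorem}
\begin{proof}
We show that every iteration which does not stop lowers $F$ by at least $\delta_0$. We have $F\le h_0$, with equality at $v_0$, so this is clear if the first run succeeds.

Otherwise Lemma \ref{descent} gives $h_i(v_i)<\min h_i+3\delta_i$ for $0\le i\le r$. Moreover $h_i(v_i)\le h_i(v_{i-1})=h_{i-1}(v_{i-1})$, so $F(v_r)\le h_r(v_r)\le F(x_t)$. For $i<r$,
\[
h_i(v_r)+\tfrac32\,4^i\|v_r-v_i\|_M^2\le h_r(v_r)\le h_i(v_i)<\min h_i+3\delta_i ,
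\]
and hence $\|v_r-v_i\|_M\le8^{-i}\sqrt{2\delta_0}$. Lemma \ref{metric}(ii) gives $A^{-1}\preceq4^rM$. Thus $h_r\in\cC[0,2\cdot4^rM]$ and $\|\nabla h_r(v_r)\|_{M^{-1}}^2\le4^{r+1}\cdot3\delta_r\le3\delta_0$. Now
\[
\nabla F(v_r)=\nabla h_r(v_r)-\sum_{i<r}3\cdot4^iM(v_r-v_i)-M(v_r-v_0)-\big(\nabla f_B(v_r)-\nabla f_B(v_0)\big).
\]
By Lemma \ref{moreau} and $B^{-1}\preceq M$, the last term has $M^{-1}$-norm at most $\|v_r-v_0\|_M$. Consequently
\[
\|\nabla F(v_r)\|_{M^{-1}}\le\sqrt{3\delta_0}+8\sqrt{2\delta_0}\le0.14\sqrt c\,\eps .
\]
If $\|\nabla F(v_r)\|>\eps$, then Lemma \ref{metric}(i) gives $\|\nabla F(v_r)\|_A\ge\frac12\sqrt c\,\eps$. Since $F\in\cC[-B^{-1},A^{-1}]$,
\[
F(x_{t+1})\le F(v_r)-\tfrac12\|\nabla F(v_r)\|_A^2\le F(x_t)-c\eps^2/8 .
\]
So there are at most $10^4N+1$ iterations, each with at most two $f$-calls.

It remains to count the $g$-calls of one iteration. For $i\ge1$ the gap of $h_i$ at $v_{i-1}$ is less than $3\delta_{i-1}=48\delta_i$, so there are at most $48$ runs on $h_i$. Put $l_j=\log(c/(j^2a_j))$ for $j\le k$. In a run on $h_i$, the $j$-th largest eigenvalue of $\Lambda$ is at most
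\[
1+4^{-i}\max\{(k+1)^2,c/a_j\}.
\]
For $j>k_i$ this is at most $K_i^2$, because $4^{-i}c/a_j<(k_i+1)^2$. For $j\le k_i$ it is at most $K_i^2e^{l_j}$. Hence $E\le K_i+\sum_{j\le k_i}l_j$. Each $j\le k$ satisfies $j\le k_i$ for at most $1+l_j$ values of $i$, and $r\le1+k+l_1$. The sum of the values of $E$ over $0\le i\le r$ is therefore at most
\[
3(r+1)+2(k+1)+\sum_{j\le k}(1+l_j)^2\le C\hat k .
\]
Each evaluation of $(h_i,\nabla h_i)$ takes one $g$-call, so Lemma \ref{descent} completes the proof.
\end{proof}

\subsection{The lower bound}
We begin with a convex problem in $T$ variables. Let $\xi_1,\dots,\xi_T$ be uniform signs and let $e_1,\dots,e_T$ be standard exponential variables, all independent. For $y\in\R^T$ put
\[
z_j(y)=\xi_j\sqrt T\,y_j-e_j,\qquad \varphi(y)=T^{-1}S(Tz(y)).
\]
We call $\varphi$ a \emph{lock}, and say that $y$ \emph{opens} it if $\max_jz_j(y)\le-1$. A lock is a version, with random offsets, of the smoothed maxima of Guzm\'an and Nemirovski \cite{GN}.

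\begin{lemma}\label{lock}
If a deterministic procedure adaptively evaluates $(\varphi,\nabla\varphi)$ at no more than $T/40$ points, then the probability that one of these points opens the lock is at most $3/4$.
\end{lemma}
\begin{proof}
We may assume $T\ge40$. Say that $y$ \emph{exposes} $j$ if $z_j(y)\ge\max z(y)-1/T$. By Lemma \ref{smax}, the answer at $y$ is determined by the exposed indices and their pairs $(\xi_j,e_j)$.

Condition on all signs, on the sets exposed by the previous queries, and on the offsets of the exposed indices. For each index not yet exposed, this only imposes a lower bound on $e_j$. These offsets therefore remain independent, and each is a constant plus a standard exponential variable. At the next query $y$, condition also on the unexposed index with the largest $z_j(y)$, and on its value $\zeta$. Every other unexposed $z_j(y)$ is then a constant not exceeding $\zeta$ minus a standard exponential variable. It is at least $\zeta-1/T$ with probability at most $1/T$. Thus a query exposes at most two new indices in expectation. It follows that some fixed index $j$ is exposed during the whole run with probability at most $1/20$.

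Run the procedure on the lock with its $j$-th entry removed. Let $y'$ be the first query with $\max_{l\ne j}z_l(y')\le-1$, or $y'=0$ if there is none. If the original run never exposes $j$, the two runs have the same queries and the same maxima. If it also opens the lock, then $z_j(y')\le-1$. But $y'$ is independent of $(\xi_j,e_j)$. With probability at least $1/2$ we have $\xi_jy_j'\ge0$, and then $z_j(y')\le-1$ requires $e_j\ge1$. The probability of opening is therefore at most $\frac1{20}+\frac12+\frac1{2e}<\frac34$.
\end{proof}

We now hide $J$ random directions behind $J$ independent locks $\varphi_1,\dots,\varphi_J$ on the same space $\R^T$. The use of random directions, with a truncation of large queries, follows Carmon et al.\ \cite{CDHS2}. The functions $\omega_i$ below resemble the progress indicators of Arjevani et al.\ \cite{ACD}.

Let $u_1,\dots,u_J$ be a uniformly random orthonormal system in $\R^d$, independent of the locks. Put $R=2\cdot10^4\sqrt J$ and
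\[
\rho(x)=\frac{x}{\|x\|}\int_0^{\|x\|}\min\{1,(2-t/R)_+\}\,dt,\quad\rho(0)=0,\qquad s_i=s_i(x)=\langle u_i,\rho(x)\rangle .
\]
Then $\rho(x)=x$ for $\|x\|\le R$, $\|\rho\|\le2R$, $\|D\rho\|\le1$, and $D\rho$ is $C/R$-Lipschitz. Define $V:\R\to\R$ by
\[
V(0)=0,\qquad V'(t)=\min\{1,\operatorname{dist}(t,[-1,1]\cup[4,\infty))\}.
\]
Thus $V\le2$, $V=0$ on $[-1,1]$, and $V'=1$ on $(-\infty,-2]\cup[2,3]$. Put $\omega_0=1$ and, for $1\le i\le J$,
\[
\omega_i=1-\Big(1-\sum_{l\ge i}(s_l-2)_+^2\Big)_+^2,\qquad \Gamma_i=50(\omega_{i-1}-\omega_i-1).
\]
Let $\varphi_0(y)=T^{-1}S(T^{3/2}y,-T^{3/2}y)$, where $S$ has $2T$ entries. Let $H(x,y)$ be the value of $S$ on the $2J+1$ entries
\begin{equation}\label{entries}
\varphi_0(y)-20,\qquad \Gamma_i+\varphi_i(y),\qquad \Gamma_i-5-\arctan s_i\qquad(1\le i\le J).
\end{equation}
The hard function is
\[
\Psi(x,y)=H(x,y)-202\sum_{i=1}^JV(s_i)+\frac{\|x\|^2+\|y\|^2}{80},\qquad (x,y)\in\R^d\times\R^T .
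\]
The entry containing $\arctan s_i$ reveals the direction $u_i$. It is dominated by $\Gamma_i+\varphi_i(y)$ unless $y$ opens the $i$-th lock.

\begin{lemma}\label{hard}
There is an absolute constant $C_1\ge1$ such that every realization of $\Psi$ has the following properties.

{\rm(i)} $\Psi\in\cC[-C_1\diag(I_d,0),\,C_1\diag(I_d,T^2I_T)]$.

{\rm(ii)} $\Psi(0,0)\le0$ and $\Psi(x,y)\ge(\|x\|^2+\|y\|^2)/80-C_1J$.

{\rm(iii)} If $|s_J(x)|<1$, then $\|\nabla\Psi(x,y)\|\ge1/20$.
\end{lemma}
\begin{proof}
Put $t=\sqrt T\,y$. Lemma \ref{smax} gives $\varphi_i\le\|t\|_\infty\le\varphi_0+\frac12$. Since $1=\omega_0\ge\omega_1\ge\dots\ge\omega_J\ge0$, at each point all indices $i$ but at most one satisfy $\Gamma_i\le-25$. Both entries with such an index are smaller than $\varphi_0-21$, so they can be deleted near the point. \emph{Locally, $H$ has at most three entries.}

(i) As a function of $s$, $\omega_i$ has gradient $4(1-\|v\|^2)_+v$, where $v_l=(s_l-2)_+$ for $l\ge i$ and $v_l=0$ otherwise. This gradient is $C$-Lipschitz and has norm at most $2$. Hence each entry in \eqref{entries} has the form $\psi(x)+\chi(y)$, where $\psi$ and $\nabla\psi$ are $C$-Lipschitz, $\chi$ is convex and $\sqrt T$-Lipschitz, and $\nabla\chi$ is $2T^2$-Lipschitz.

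Adding $C\|x\|^2$ to every entry makes all entries convex. By Lemma \ref{smax}, $H+C\|x\|^2$ is convex. For the upper bound, take two points $w,w'$ in a ball on which three entries $z_1,z_2,z_3$ suffice. Let $\alpha,\alpha'$ be the corresponding weights, and write $w'-w=(p,q)$. Then
\begin{align*}
\langle\nabla H(w')-\nabla H(w),w'-w\rangle&=\sum_l\alpha'_l\langle\nabla z_l(w')-\nabla z_l(w),w'-w\rangle+\sum_l(\alpha'_l-\alpha_l)\langle\nabla z_l(w),w'-w\rangle\\
&\le C(\|p\|^2+T^2\|q\|^2)+C(\|p\|+\sqrt T\|q\|)^2 .
\end{align*}
Since convexity is a local property, $C(\|x\|^2+T^2\|y\|^2)-H$ is convex. Finally, the gradient of $x\mapsto\sum_iV(s_i)$ is Lipschitz with constant $1+C\sqrt J/R\le C$.

(ii) At the origin all entries are nonpositive. Everywhere, $H\ge\varphi_0-20.5\ge-21$ and $V\le2$.

(iii) The gradient of $H$ with respect to $s$ has norm at most $201$. If $\|x\|>R$, then $\|\nabla_x\Psi\|\ge R/40-403\sqrt J\ge1$. Assume $\|x\|\le R$, so that
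\begin{equation}\label{partial}
\langle u_l,\nabla_x\Psi\rangle=\partial_{s_l}H-202V'(s_l)+s_l/40 .
\end{equation}

{\bf Case I.} Some $s_l$ lies in $(-\infty,-2]\cup[2,3]$. Then \eqref{partial} is at most $-1+3/40$.

{\bf Case II.} Every $s_l$ satisfies $|s_l|<2$ or $s_l>3$. Let $i-1$ be the last index with $s_{i-1}>3$, and take $i=1$ if there is none. Then $i\le J$ and $|s_l|<2$ for $l\ge i$. Near the point, $\omega_l=1$ for $l<i$ and $\omega_l=0$ for $l\ge i$. Hence, locally,
\[
H=S(\varphi_0-20,\ \varphi_i,\ -5-\arctan s_i).
\]
Let $\alpha_0,\alpha_1,\alpha_2$ be the three weights. If $\alpha_2\ge1/2$, then \eqref{partial} with $l=i$ is at most $-1/10+1/20$.

Otherwise $\alpha_0+\alpha_1>1/2$. We have $\nabla_y\Psi=\sqrt T\,v+y/40$, where $v$ is a positive combination of signed coordinate vectors $b$ with total weight $\alpha_0+\alpha_1$. The third entry exceeds $-7$, so every entry of positive weight exceeds $-8$. By Lemma \ref{smax}, a vector $b$ contributed by $\varphi_0$ then satisfies $\langle b,t\rangle>11$, and one contributed by $\varphi_i$ satisfies $\langle b,t\rangle>-9$. The lock $\varphi_i$ uses only one sign per coordinate, so no two of these vectors are opposite. Thus $\|v\|_1=\alpha_0+\alpha_1$. The vector $\operatorname{sign}(v)/\sqrt T$ has norm at most one, and
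\[
\Big\langle\frac{\operatorname{sign}(v)}{\sqrt T},\nabla_y\Psi\Big\rangle=\|v\|_1+\frac1{40T}\sum_j\operatorname{sign}(v_j)t_j\ge\frac12-\frac9{40}>\frac1{20}.\qedhere
\]
\end{proof}

\begin{lemma}\label{game}
There is an absolute constant $C_2$ such that the following holds for $T\ge1$, $J\ge100$ and $d\ge C_2J\log(JT)$. If a randomized algorithm evaluates $(\Psi,\nabla\Psi)$ at no more than $JT/320$ points, then its output satisfies $\|\nabla\Psi\|\ge1/20$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
We may fix the seed. Obtain $\Psi_i^+$ from $\Psi$ by deleting the entries with index greater than $i$, and by replacing $s_i,\dots,s_J$ by $0$ everywhere except in $\arctan s_i$. Obtain $\Psi_i^-$ by also deleting the entry containing $\arctan s_i$. These functions involve only the first $i$ locks. The function $\Psi_i^+$ involves only $u_1,\dots,u_i$, and $\Psi_i^-$ only $u_1,\dots,u_{i-1}$.

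Suppose that a point $(x,y)$ satisfies
\begin{equation}\label{good}
|s_l(x)|<1\qquad\text{for all }l\ge i .
\end{equation}
Near this point $\Gamma_l=-50$ for $l>i$, and $V(s_l)=(s_l-2)_+=0$ for $l\ge i$. Hence $\Psi=\Psi_i^+$ there. If $y$ does not open the $i$-th lock, then $\varphi_i(y)>-3/2$, while $-5-\arctan s_i<-3$. In that case also $\Psi=\Psi_i^-$ near the point.

Consider a modified run divided into stages, beginning with stage $1$. In stage $i$, a query that does not open the $i$-th lock is answered with $\Psi_i^-$. A query that opens it is answered with $\Psi_i^+$ and ends the stage. The run is halted if stage $J$ ends. Otherwise the output is regarded as one more point, chosen in the current stage. Suppose that stage $J$ does not end and that, for every $i$, all points chosen in stage $i$ satisfy \eqref{good}. By induction, the modified run then equals the true run, and Lemma \ref{hard}(iii) applies to the output. It suffices to bound the probabilities of the two exceptions in the modified run.

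The event that the $q$-th point is chosen in stage $i$, and the point itself on that event, are determined by the locks and $u_1,\dots,u_{i-1}$. Given these, each $u_l$ with $l\ge i$ is uniform on the unit sphere of a subspace of dimension greater than $d-J$. By Lemma \ref{prob}(iii), some point violates \eqref{good} with probability at most
\[
2J(JT+1)e^{-(d-J)/(8R^2)},
\]
which is at most $1/8$ if $C_2$ is large.

Call stage $i$ \emph{short} if it is reached and ends after at most $T/40$ of its own queries. Condition on all $u_l$ and on the first $i-1$ locks. This determines the earlier stages. Within stage $i$, the answers before the opening query depend on the $i$-th lock only through $\varphi_i(y)$ and $\nabla\varphi_i(y)$. By Lemma \ref{lock}, the stage is short with conditional probability at most $3/4$. So the number of stages that are not short stochastically dominates a binomial variable with parameters $J$ and $1/4$. If stage $J$ ends, this number is less than $J/8$. By Chebyshev's inequality, that has probability at most $12/J<1/8$.
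\end{proof}

\begin{theorem}\label{lower}
Let $A,B,\Delta,\eps$ satisfy {\rm(H3)}, and let $x_0=0$.

{\rm(i)} There is a convex quadratic $f$ with the following property. For every randomized algorithm making at most $kN/C_0$ $g$-calls, there is a convex $g:\R^n\to\R$ such that {\rm(H2)} holds and the output fails to be $\eps$-stationary with probability at least $3/4$.

{\rm(ii)} There is a convex quadratic $g$ with the following property. For every randomized algorithm making at most $N/C_0$ $f$-calls, there is a convex $f:\R^n\to\R$ for which the same conclusion holds.

In both cases $\Phi=g-f$ grows at least quadratically. In particular, the instances satisfy the standing assumptions of {\rm\cite{TZ}}.
\end{theorem}
\begin{proof}
Put
\[
\beta_0=\frac1{200C_1^2},\quad\beta=\frac{\beta_0}{c},\quad\sigma=\frac{40\eps}{\beta},\quad J=\Big\lfloor\frac{\beta_0N}{1600C_1}\Big\rfloor,\quad d=\lceil C_2J\log(Jk)\rceil,\quad\nu=\frac1{4a_n}.
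\]
Let $\mathcal E$ be the span of the eigenvectors of $A+B$ with eigenvalues at most $2c$. For $C_0$ large, (H3) gives $J\ge100$, $J/320\ge N/C_0$ and $\dim\mathcal E\ge d+k$.

For (i), let $T=k$ and let $Y$ be spanned by eigenvectors of $A$ for $a_1,\dots,a_k$. For (ii), let $T=1$ and let $Y$ be a line in $\mathcal E$. In both cases choose a $d$-dimensional subspace $X\subset\mathcal E\cap Y^\perp$. Write $w=x+y+w'$ with $x\in X$, $y\in Y$ and $w'\perp X\oplus Y$. In orthonormal coordinates on $X$ and $Y$, define
\[
F(w)=\beta\sigma^2\,\Psi(x/\sigma,y/\sigma)+\tfrac\nu2\|w'\|^2 .
\]
By Lemma \ref{hard}(ii), $F(0)-\inf F\le\beta\sigma^2C_1J\le\Delta$. Also $\|\nabla F\|\ge2\eps$ wherever the corresponding gradient of $\Psi$ has norm at least $1/20$.

We next write $F=G_1-G_2$ as a difference of envelopes. Let $\Pi=\Pi_X$ in case (i) and $\Pi=\Pi_{X\oplus Y}$ in case (ii). Lemma \ref{proj} gives $\Pi\preceq2cA^{-1}$ and $\Pi\preceq2cB^{-1}$. In case (i) it also gives $k^2\Pi_Y\preceq k^2a_kA^{-1}\preceq cA^{-1}$. Take
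\begin{align*}
\text{(i)}\quad&G_2(w)=\tfrac12\beta C_1\|\Pi w\|^2,&&G_1=F+G_2;\\
\text{(ii)}\quad&G_1(w)=\tfrac12\beta C_1\|\Pi w\|^2+\tfrac\nu2\|w'\|^2,&&G_2=G_1-F .
\end{align*}
By Lemma \ref{hard}(i), in both cases
\[
G_1\in\cC[0,(5\beta_0C_1+\tfrac14)A^{-1}]\subset\cC[0,\tfrac12A^{-1}],\qquad G_2\in\cC[0,4\beta_0C_1B^{-1}]\subset\cC[0,\tfrac12B^{-1}].
\]
Lemma \ref{moreau} provides convex functions $g,f$ with $g_A=G_1$ and $f_B=G_2$. By \eqref{inv} they are finite everywhere. The function $f$ in case (i), and $g$ in case (ii), is a quadratic that does not depend on $\Psi$. A call to the other component can be simulated by one evaluation of $(\Psi,\nabla\Psi)$. By Lemma \ref{game}, the algorithm fails with probability at least $3/4$ on average over $\Psi$, and hence for some realization of $\Psi$.

It remains to check the growth of $\Phi$. In both cases Lemma \ref{hard}(ii) gives $\gamma\in(0,\beta C_1]$, $\nu'>0$ and $b\in\R$ such that
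\[
G_2(w)\le\tfrac\gamma2\|\Pi w\|^2+b,\qquad G_1(w)\ge\tfrac12(\gamma+\beta/40)\|\Pi w\|^2+\tfrac{\nu'}2\|w-\Pi w\|^2-b .
\]
From \eqref{inv} and $B^{-1}\succeq\Pi/(2c)$ we obtain
\[
f(w)\le\frac{\gamma}{2(1-2c\gamma)}\|\Pi w\|^2+b,\qquad \frac\gamma{1-2c\gamma}\le\gamma+4c\gamma^2\le\gamma+\frac\beta{50}.
\]
Since $g\ge G_1$, it follows that $\Phi(w)\ge\frac{\beta}{400}\|\Pi w\|^2+\frac{\nu'}2\|w-\Pi w\|^2-2b$.
\end{proof}

\begin{corollary}\label{tight}
Consider algorithms that find an $\eps$-stationary point with probability at least $1/2$ whenever {\rm(H1)} and {\rm(H2)} hold.

{\rm(i)} Under {\rm(H3)}, the optimal worst-case number of $f$-calls is $\Theta(N)$. If \eqref{poly} also holds, the optimal number of $g$-calls is $\Theta(kN)$, with constants depending only on $\alpha$. Algorithm 2 attains both orders at once.

{\rm(ii)} Let $A_0,B_0$ be any positive definite matrices of the same size, let $A=A_0\otimes I_p$ and $B=B_0\otimes I_p$, and let $N\ge C_0$. For all sufficiently large $p$, the optimal number of $g$-calls is \eqref{block}, with absolute constants.
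\end{corollary}
\begin{proof}
Combine Theorems \ref{upper} and \ref{lower} with Lemma \ref{khat}. In (ii), the numbers $a_1$, $c$ and $N$ do not depend on $p$. For large $p$ we have $k=\lfloor\sqrt{c/a_1}\rfloor$, and (H3) holds.
\end{proof}

\noindent{\bf Remark 2} (1) The algorithms of \cite{TZ} require $\lambda\ge m^2\mu$. Then $B\preceq m\mu I\preceq a_1I$, so $c\le2a_1$ and $k=1$. Gradient descent with step $a_1$ needs at most $2\Delta/(a_1\eps^2)$ steps, so $\eta$ in \eqref{eta} can be divided by $\eta a_1\ge(1+m^2)^2$. Under (H3), Theorem \ref{lower} shows that no inertial or other scheme gains more than a further absolute constant. A larger gain requires $c\gg a_1$, which the condition $\lambda\ge m^2\mu$ excludes.

(2) Take $A=I/L$ and $B=I/l$ with $0<l\le L$. For large $l\Delta/\eps^2$, Theorem \ref{lower}(i) gives the bound $\Omega(\sqrt{Ll}\,\Delta/\eps^2)$ on the class $\cC[-lI,LI]$ for all randomized first-order algorithms, without the linear-span assumption of \cite{ZG}. Up to a logarithm, the dimension required is the sum of $\sqrt{L/l}$ and $l\Delta/\eps^2$, while the number of queries is their product.

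\section{Example}
\begin{example}
Let $\lambda=\mu=1$ and $m\ge2$. Assume that $N\ge C_0$ and that $n$ is even and sufficiently large. We compare three choices of the matrices.

(a) $D_1=\diag(mI_{n/2},m^{-1}I_{n/2})$ and $D_2=D_1$.

(b) The same $D_1$, and $D_2=D_1^{-1}$.

(c) $D_1^{-1}=\diag(a_j)$ with $a_j=\min\{j^\alpha/m,m\}$ for a fixed $\alpha>0$, and $D_2^{-1}=(m+m^{-1})I-D_1^{-1}$.

In every case both matrices have extreme eigenvalues $1/m$ and $m$. In units of $\Delta/\eps^2$, the bound \eqref{eta} is of order $m^3$, and the bound from scalar curvature estimates is of order $m$. Corollary \ref{tight}(i) gives the optimal orders in the same units.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & $c$ & $k$ & $g$-calls & $f$-calls\\
\hline
(a) & $2/m$ & $1$ & $m$ & $m$\\
(b) & $m+1/m$ & $\lfloor(m^2+1)^{1/2}\rfloor$ & $1$ & $1/m$\\
(c) & $m+1/m$ & $\lfloor(m^2+1)^{1/(2+\alpha)}\rfloor$ & $m^{-\alpha/(2+\alpha)}$ & $1/m$\\
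\hline
\end{tabular}
\end{center}

Cases (a) and (b) have identical spectra, so their difference is due only to the relative position of the matrices. Cases (b) and (c) have the same $a_1$ and the same $A+B$, so their difference is due to the remaining eigenvalues of $A$.
\end{example}

\section{Conclusion}
We have bounded from both sides the number of proximal evaluations needed to make the gradient of a difference of Moreau envelopes small. Under (H3), the cost for $f$ is of order $N$. The cost for $g$ lies between the orders $kN$ and $\hat kN$, which agree for polynomially growing spectra and for sufficiently repeated blocks. These results concern the smoothed problem \eqref{env}, whose stationary points need not give critical points of \eqref{dc} when $A\ne B$. They also ignore the arithmetic cost of the barycenters in Algorithm 1. The factor $\hat k/k$ for general spectra, and the complexity when $A+B$ has few eigenvalues near $c$, remain undetermined.

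\end{document}
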